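\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Restricted Isometry Barriers for the\\ Quasi-Orthogonal Matching Pursuit Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, we study how far the recovery guarantees for the quasi-orthogonal matching pursuit (QOMP) of Lai and Shen can be improved, for noiseless measurements under the restricted isometry property. Each iteration of QOMP selects the $k\ge2$ columns whose span best fits the residual. We show that enlarging $k$ meets a sequence of barriers. For fixed $j\ge1$, the sparsity-independent threshold on $\delta_{(jk+1)s}$ for recovering all $s$-sparse signals within $js$ iterations is $\Delta_j-\Theta(k^{-1/2})$, where $\Delta_1=2\sqrt2/3$, $\Delta_2=\sqrt{25/27},\dots$ are given by an explicit recursion. For every $k\ge2$ and $s>k$ we construct a matrix with constant below $\Delta_j$ on which QOMP needs $(j+1)(s-k)+1$ iterations. When $k$ is large, the much cheaper generalized OMP needs at most $s$ iterations on the same matrix. We also find the exact threshold for selecting a correct index in every iteration, when $s\ge2k-1$ and the columns are not required to be normalized.
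\end{abstract}

\section{Introduction}
We consider the following problem. A sensing matrix $\Phi=[\phi_1,\dots,\phi_n]\in\mathbb R^{m\times n}$ and a measurement vector $b=\Phi x$ are given, where $x$ has support $\Omega$ with $|\Omega|\le s$, and $x$ is to be recovered. The \emph{restricted isometry constant} $\delta_N$ of $\Phi$ is the least $\delta$ such that
\[
(1-\delta)\|z\|^2\le\|\Phi z\|^2\le(1+\delta)\|z\|^2
\]
for all $z$ with at most $N$ nonzero entries. Here $\|\cdot\|$ is the Euclidean norm. For a set $U$ of vectors or column indices, $P_U$ is the orthogonal projection onto their span, and $P_U^\perp=I-P_U$. The vector $z_U$ agrees with $z$ on $U$ and vanishes elsewhere.

Orthogonal matching pursuit (OMP) repeatedly selects the column most correlated with the residual. Generalized OMP (GOMP) selects the $k$ most correlated columns. Lai and Shen \cite{LS} proposed to search instead through all pairs of columns for the plane closest to the residual. In their Section 4 they suggested the same search over $k$-tuples, which gives the following algorithm.

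\medskip\noindent
\rule{\textwidth}{0.4pt}\\
\textbf{Algorithm 1:} Quasi-Orthogonal Matching Pursuit (QOMP) of order $k$\\
\rule{\textwidth}{0.4pt}\\
\textbf{Input:} $\Phi$, $b$, and an integer $k\ge2$.\\
\textbf{Initialization:} $S_0=\emptyset$, $r_0=b$, $t=0$.\\
\hspace*{1em}\textbf{while} $r_t\ne0$\\
\hspace*{3em}$t=t+1$;\\
\hspace*{3em}$U_t=$ a set $U$ of $k$ indices outside $S_{t-1}$ which maximizes $\|P_Ur_{t-1}\|$;\\
\hspace*{3em}$S_t=S_{t-1}\cup U_t$;\quad $r_t=P_{S_t}^\perp b$;\\
\hspace*{1em}\textbf{end}\\
\textbf{Output:} the least squares solution supported on $S_t$.\\
\rule{\textwidth}{0.4pt}
\medskip

\noindent
Ties are broken arbitrarily, and if fewer than $k$ indices remain, all are taken. Once $\Omega\subset S_t$ and the selected columns are independent, the algorithm stops and returns $x$. An iteration is a \emph{miss} if it selects no index of $\Omega$.

For OMP, Mo \cite{Mo} showed that $\delta_{s+1}<1/\sqrt{s+1}$ is the sharp condition for recovery in $s$ iterations. Zhang \cite{Zhang} showed that a constant independent of $s$ suffices if $30s$ iterations are allowed; see also \cite{Foucart,CDD}, and see \cite{Somani} for lower bounds in terms of a condition number. For GOMP, Wen, Zhou, Li and Tang \cite{Wen} proved that there are no misses if $\delta_{ks+1}<\sqrt{k/(s+k)}$. Xu \cite{Xu} proved that GOMP with $k=8$ needs only $s$ iterations if $\delta_{9s}\le1/10$, and a related bound for general $k$ is in \cite{WKLS}.

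For QOMP with $k=2$, Theorems 1 and 2 of \cite{LS} give recovery in $s$ iterations without a miss when $m$ is large and the mutual coherence is at most $1/(5s)$. For $n\ge2m$, this requires at least a constant times $s^2$ rows. Lai and Shen left open whether a larger $k$ makes the algorithm more accurate. We know of no earlier sharp restricted isometry condition for QOMP.

One might expect any constant below $1$ to be good enough when $k$ is large, since for $k\ge s$ one iteration suffices as soon as $\delta_{k+s}<1$. We show that this is false, and we locate the obstruction. Define
\begin{equation}\label{rec}
f(p)=\frac{p(1-p)}{1+3p},\qquad p_0=\frac13,\qquad p_j=f(p_{j-1}),\qquad \Delta_j=\sqrt{1-p_j}.
\end{equation}
Thus $\Delta_1^2=8/9$, $\Delta_2^2=25/27$, $\Delta_3^2=841/891$, and $\Delta_j$ increases to $1$. Our results are as follows, where $c_j,C_j>0$ depend only on $j\ge1$.
\begin{itemize}
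\item If $\delta_{(jk+1)s}\le\Delta_j-C_j/\sqrt k$, then $js$ iterations suffice (Theorem \ref{upper}). The same proof gives recovery in $s$ iterations for $k=2$ when $\delta_{3s}\le1/60$.
\item For all $s>k\ge2$, there is a matrix whose constants of all orders are at most $\Delta_j-c_j/\sqrt k$ and on which QOMP needs $(j+1)(s-k)+1$ iterations (Theorem \ref{lower}). Hence both the limit $\Delta_j$ and the rate $k^{-1/2}$ are sharp. GOMP has no such barrier.
\item For $s\ge2k-1$, and columns not required to be normalized, the exact threshold on $\delta_{ks+1}$ for the absence of misses is
\begin{equation}\label{D}
D(k,s)=\frac{k+2\sqrt{k(s-k)}}{2s-k+2\sqrt{k(s-k)}}
\end{equation}
(Theorem \ref{nomiss}). This covers the original algorithm for every $s\ge3$.
\end{itemize}

The three theorems are proved in \S2. In \S3 we compare QOMP with GOMP, and in \S4 we discuss the cause of the barrier and what remains open. One geometric construction is deferred to Appendix A.

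\section{Theoretical Analysis of Recovery}
Whenever $\delta\in[0,1)$ is given, we write $\kappa=(1+\delta)/(1-\delta)$. We begin with a known fact. Its second part is Wielandt's inequality, which was used for OMP in \cite{CW}.

\begin{lemma}\label{basic}
Let $A$ and $B$ be disjoint, let $\delta_{|A\cup B|}\le\delta<1$, and let $z$ be supported on $A$. Then
\[
\|P_B^\perp\Phi z\|^2\ge(1-\delta)\|z\|^2,\qquad \|P_B\Phi z\|\le\delta\|\Phi z\|.
\]
\end{lemma}
\begin{proof}
The first bound holds since $P_B^\perp\Phi z=\Phi(z-y)$ with $y$ supported on $B$. For the second, take unit vectors $z,y$ supported on $A,B$. The Gram matrix $M$ of $\Phi z,\Phi y$ has eigenvalues in $[1-\delta,1+\delta]$. So the squared sine of their angle is
$\det M/(M_{11}M_{22})\ge4\det M/(\operatorname{tr}M)^2\ge1-\delta^2$.
\end{proof}

\subsection{Signal Recovery within $js$ Iterations}
In the next two lemmas we assume $\delta_{(jk+1)s}\le\delta<1$, and we fix a time $t$ such that
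\begin{equation}\label{schedule}
t\le j\,|\Omega\cap S_t|,\qquad R:=\Omega\setminus S_t\ne\emptyset .
\end{equation}
Then $t+j|R|\le js$. So during the next $j|R|$ iterations, the selected set together with $\Omega$ has at most $(jk+1)s$ elements, and Lemma \ref{basic} applies.

The first lemma is the source of the recursion (\ref{rec}). It says that below $\Delta_j$, a run of $j$ misses is possible only when $x_R$ is spread over many entries.

\begin{lemma}\label{run}
If iterations $t+1,\dots,t+j$ are all misses, then
\[
j\kappa\delta\,\|x_R\|_1\ge\sqrt k\,(\Delta_j^2-\delta^2)\,\|x_R\|.
\]
\end{lemma}
\begin{proof}
Scale $x$ so that $\xi=\Phi x_R$ is a unit vector, and put $\epsilon=\kappa\delta\|x_R\|_1/(\sqrt k\|x_R\|)$. Consider one of the $j$ iterations. Let $S$ be the set selected before it and $W$ the set it selects, so $|W|=k$. Put
\[
u=P_S^\perp\xi,\qquad v=P_W^\perp\xi,\qquad u'=P_W^\perp u=u-\Phi y,
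\]
where $y$ is supported on $W$. The current residual is $u$.

Firstly, we show that $\ip uv\le\epsilon$. Since $u$ is a combination of columns in $S\cup R$, Lemma \ref{basic} gives $\|\Phi y\|\le\delta\|u\|\le\delta$. Hence some $w\in W$ has $|y_w|\le\delta/\sqrt{k(1-\delta)}$. Exchanging $w$ for an index $i\in R$ cannot improve the fit. As $u'\perp\phi_w$, for every real $\tau$ we get
\[
\|u'\|^2\le\|u'+y_w\phi_w-\tau\phi_i\|^2\le\|u'\|^2-2\tau\ip{\phi_i}{u'}+(1+\delta)(y_w^2+\tau^2).
\]
Taking $\tau=\ip{\phi_i}{u'}/(1+\delta)$ gives $|\ip{\phi_i}{u'}|\le(1+\delta)|y_w|$. Since $\sqrt{1-\delta}\,\|x_R\|\le1$,
\begin{equation}\label{uv}
\ip uv=\ip{u'}{\xi}\le\frac{(1+\delta)\delta\,\|x_R\|_1}{\sqrt{k(1-\delta)}}\le\epsilon .
\end{equation}

Secondly, we bound the next residual. Let $p=\|u\|^2$. For any $\theta$, the vector $(1-\theta)u+2\theta v-\theta\xi$ differs from $\xi$ by a combination of columns in $S\cup W$. Using $\ip u\xi=p$ and $\ip v\xi=\|v\|^2$, we find
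\begin{equation}\label{identity}
\|(1-\theta)u+2\theta v-\theta\xi\|^2=(1-\theta)(1-3\theta)p+\theta^2+4\theta(1-\theta)\ip uv .
\end{equation}
Choose $\theta=2p/(1+3p)\in[0,\frac12]$. Then the next residual has squared norm at most $f(p)+\epsilon$.

Now $f'(p)=(1-3p)(1+p)/(1+3p)^2$. Thus $f$ increases on $[0,\frac13]$, and on $[0,1]$ we have $f'\le1$ and $f\le f(\frac13)=p_1$. By induction, the squared residual after $i\ge1$ of the misses is at most $p_i+i\epsilon$. By Lemma \ref{basic} it is at least $1-\delta^2$. Hence $j\epsilon\ge\Delta_j^2-\delta^2$.
\end{proof}

The exchange step above is standard in the analysis of local search for sparse approximation; see, e.g., \cite{SSZ}. The case $\theta=1/3$ of (\ref{identity}) gives the classical inequality $PQ+QP\succeq-\frac14I$ for two orthogonal projections.

The second lemma shows that when $x_R$ is spread out, the algorithm catches up later. The estimate (\ref{corr}) and the idea of working in stages are due to Zhang \cite{Zhang}; see also \cite{Foucart,Xu}.

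\begin{lemma}\label{catchup}
Let $h>\delta$, and put
\[
B=\Big(\frac{1+h}{1-\delta}\Big)^{1/4},\qquad \eta=\frac{h-\delta}{\kappa(1+h)},\qquad \nu=k\eta\,\frac{1-\delta}{h+\delta}.
\]
Suppose that $\ell_0\ge1$ satisfies
\begin{equation}\label{ell0}
B\ell/\nu+\eta^{-1}\log(\kappa\ell^4)<\ell\qquad\text{for all }\ell\ge\ell_0 .
\end{equation}
If $\|x_R\|_1>2.1\sqrt{\ell_0}\,\|x_R\|$, then for some $1\le\ell\le|R|$, at least $\ell$ indices of $R$ are selected within the next $\ell$ iterations.
\end{lemma}
\begin{proof}
Label $R=\{1,\dots,|R|\}$ so that $|x_1|\ge|x_2|\ge\cdots$, and let $T_i=\sum_{a\in R,\,a>i}x_a^2$ for $i\ge0$. Choose $\ell\ge1$ maximizing $\ell^4T_{\ell-1}$. Then $\ell\le|R|$, $T_0\le\ell^4T_{\ell-1}$, and $T_{a\ell}\le a^{-4}T_0$ for $a\ge1$. Split $R$ into a first block of length $2\ell$ and further blocks of length $\ell$. By the Cauchy--Schwarz inequality,
\[
\|x_R\|_1\le\sqrt{2\ell T_0}+\sum_{a\ge2}\sqrt{\ell T_{a\ell}}\le2.1\sqrt\ell\,\|x_R\|.
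\]
So $\ell>\ell_0$. Put $\ell'=\min(\lfloor B\ell\rfloor,|R|)$. The choice of $\ell$ gives $(1+h)T_{\ell'}<(1-\delta)T_{\ell-1}$.

Suppose the next $\ell$ iterations select fewer than $\ell$ indices of $R$. By Lemma \ref{basic}, the squared residual $\rho$ before and after each of them satisfies
\begin{equation}\label{range}
(1+h)T_{\ell'}<(1-\delta)T_{\ell-1}\le\rho\le(1+\delta)T_0 .
\end{equation}
Consider one such iteration, starting from the set $S$ and the residual $r$, and let $\rho=\|r\|^2$ and $g=\Phi^\top r$. For every set $V$ of at most $k$ unselected indices, the iteration decreases $\rho$ by at least $\|P_Vr\|^2$. Hence
\begin{equation}\label{gain}
\text{decrease of }\rho\ \ge\ \|g_V\|^2/(1+\delta).
\end{equation}
Choose $1\le i\le\ell'$ with $(1+h)T_i<\rho\le(1+h)T_{i-1}$. Put $J=\{1,\dots,i\}\setminus S$ and $E=\|x_{R\setminus(S\cup J)}\|^2$, so $E<\rho/(1+h)$. Write $r=v+w$ with $v=P_S^\perp\Phi x_J$. Then $\|w\|^2\le(1+\delta)E<\rho$, so $J\ne\emptyset$. Moreover,
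\[
\ip{g_J}{x_J}=\ip rv=\tfrac12\big(\|v\|^2+\rho-\|w\|^2\big)\ge\|v\|\sqrt{\rho-\|w\|^2}.
\]
Applying Lemma \ref{basic} to $v$ and to $r$, we obtain
\begin{equation}\label{corr}
\|g_J\|^2\ge(1-\delta)\big(\rho-(1+\delta)E\big)
\end{equation}
and $|J|x_i^2\le\|x_J\|^2\le\rho/(1-\delta)-E$.

If $|J|\le k$, then (\ref{gain}) with $V=J$ shows that $\rho$ decreases by at least $\eta\rho$. By (\ref{range}), this happens at most $\eta^{-1}\log(\kappa\ell^4)$ times.

If $|J|>k$, let $V$ consist of the $k$ indices in $J$ with the largest $|g_a|$. The decrease is at least
\[
\frac k{|J|}\cdot\frac{\rho-(1+\delta)E}{\kappa}
\ge\frac{k(1-\delta)x_i^2}{\kappa}\cdot\frac{\rho-(1+\delta)E}{\rho-(1-\delta)E}
\ge\frac{k(1-\delta)x_i^2}{\kappa}\cdot\frac{h-\delta}{h+\delta}=\nu(1+h)x_i^2 .
\]
Let $\Lambda$ be the decreasing piecewise linear function with $\Lambda((1+h)T_a)=a$ for $0\le a\le|R|$. On $[0,\rho]$ its slope has magnitude at least $1/((1+h)x_i^2)$. So the iteration increases $\Lambda(\rho)$ by at least $\nu$. Since $\Lambda(\rho)$ never decreases and stays in $[0,\ell']$, this happens at most $B\ell/\nu$ times.

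Adding the two counts contradicts (\ref{ell0}).
\end{proof}

\begin{theorem}\label{upper}
Let $k\ge2$ and $s\ge1$.
\begin{enumerate}
\item[(i)] For each $j\ge1$ there is $C_j$, depending only on $j$, such that if $\delta_{(jk+1)s}\le\Delta_j-C_j/\sqrt k$, then QOMP of order $k$ recovers every $s$-sparse signal within $js$ iterations.
\item[(ii)] If $\delta_{(k+1)s}\le1/60$, then it recovers every $s$-sparse signal within $s$ iterations.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to show that, at a time satisfying (\ref{schedule}), a run of $j$ misses implies the hypothesis of Lemma \ref{catchup}. Indeed, then either one correct index is found within $j$ iterations, or $\ell$ correct indices are found within $\ell$ iterations. In both cases we reach a later time with $t\le j|\Omega\cap S_t|$. Starting from $t=0$, we arrive at $\Omega\subset S_t$ with $t\le js$.

(i) Apply Lemma \ref{catchup} with $\Delta_j$ in place of $\delta$ and with $h=1$. The numbers $B$, $\eta$, $\nu/k$ and $\kappa_j=(1+\Delta_j)/(1-\Delta_j)$ depend only on $j$. So there are $k_0$ and $\ell_0$, depending only on $j$, such that $\nu\ge2B$ and (\ref{ell0}) holds whenever $k\ge k_0$. Take
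\[
C_j>\max\big(\sqrt{k_0},\ 2.1\,j\kappa_j\sqrt{\ell_0}\big).
\]
The hypothesis forces $\delta:=\Delta_j-C_j/\sqrt k\ge0$, so $k\ge k_0$. After division by $\Delta_j+\delta$, Lemma \ref{run} shows that $j$ misses imply $\|x_R\|_1/\|x_R\|\ge C_j/(j\kappa_j)>2.1\sqrt{\ell_0}$.

(ii) Take $j=1$, $\delta=1/60$ and $h=1/4$. For $k\ge2$ we have $B/\nu<0.8$, $1/\eta<5.6$ and $\kappa<1.04$. Hence (\ref{ell0}) holds with $\ell_0=900$. By Lemma \ref{run}, a miss implies $\|x_R\|_1/\|x_R\|>72>2.1\sqrt{900}$.
\end{proof}

\begin{remark}
A matrix with independent $\mathcal N(0,1/m)$ entries has $\delta_{3s}\le1/60$ with high probability once $m\ge Cs\log(en/s)$ \cite{BDDW}. So this many measurements suffice for the conclusion of \cite[Theorem 2]{LS}.
\end{remark}

\subsection{A Lower Bound on the Number of Iterations}
To show that Theorem \ref{upper}(i) is sharp, we start from a configuration which attains equality in the recursion of Lemma \ref{run}. Given independent vectors $\xi,\omega_0,\dots,\omega_j$, write
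\[
u_t=P^\perp_{\{\omega_0,\dots,\omega_t\}}\xi,\qquad \omega_i^\perp=P_\xi^\perp\omega_i,\qquad
\gamma_{t,i}=\frac{\ip{u_{t-1}}{\omega_i^\perp}^2}{\|\omega_i^\perp\|^2}.
\]

\begin{lemma}\label{core}
For each $j\ge1$ there is a basis $\xi,\omega_0,\dots,\omega_j$ of $\mathbb R^{j+2}$ such that
\begin{enumerate}
\item[(a)] $\|\xi\|=1$, and $\|\omega_i\|\le1$ and $\|\omega_i^\perp\|^2<1/2$ for all $i$;
\item[(b)] its Gram matrix $\Gamma$ has all eigenvalues in $[1-\Delta_j,1+\Delta_j]$;
\item[(c)] $\ip{\xi}{P^\perp_{\omega_t}u_{t-1}}=0$ for $1\le t\le j$;
\item[(d)] $\gamma_{t,t}>\gamma_{t,t+1}>\dots>\gamma_{t,j}>0$ for $1\le t\le j$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

Next we split each $\omega_i$ into many columns, so that using it takes up a whole iteration.

\begin{lemma}\label{block}
For each $j\ge1$ there is $c_j>0$ with the following property. For every $k\ge2$ there is a linearly independent family consisting of a unit vector $\xi$, a group $W_0$ of $k-1$ vectors, and groups $W_1,\dots,W_j$ of $k$ vectors each, such that
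\begin{enumerate}
\item[(a)] its Gram matrix has all eigenvalues in $[1-\delta,1+\delta]$, where $\delta=\Delta_j-2c_j/\sqrt k$;
\item[(b)] for $1\le t\le j$ and $u_{t-1}=P^\perp_{W_0\cup\dots\cup W_{t-1}}\xi$, the group $W_t$ is the unique maximizer of $\|P_Uu_{t-1}\|$ over $U\subset\{\xi\}\cup W_t\cup\dots\cup W_j$ with $|U|\le k$.
\end{enumerate}
If $k\ge3$, all the vectors have unit length.
\end{lemma}
\begin{proof}
Let $\xi,\omega_0,\dots,\omega_j$ now have Gram matrix $(1-\tau)\Gamma+\tau I$. The inner products and squared norms in Lemma \ref{core} are smooth in $\tau$ near $0$. We have
\[
\ip{u_{t-1}}\xi^2+\gamma_{t,t}=\|P_{\{\xi,\omega_t\}}u_{t-1}\|^2
=\|P_{\omega_t}u_{t-1}\|^2+\frac{\ip\xi{P^\perp_{\omega_t}u_{t-1}}^2}{\|P^\perp_{\omega_t}\xi\|^2},
\]
and the last term is $O(\tau^2)$ by Lemma \ref{core}(c). Hence there are $\tau_0\in(0,1)$ and $\gamma,A>0$, depending only on $j$, such that for $0\le\tau\le\tau_0$ property (a) of Lemma \ref{core} still holds, and
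\begin{gather}
\gamma_{t,t}\ge\gamma,\qquad \gamma_{t,i}\le\gamma_{t,t}-\gamma\quad(i>t),\label{gap}\\
\|P_{\omega_t}u_{t-1}\|^2\ge\ip{u_{t-1}}\xi^2+\gamma_{t,t}-A\tau^2.\label{fit}
\end{gather}
Fix $0<c\le\tau_0$ with $Ac^2<\gamma$. Put $\tau=c/\sqrt k$ and $c_j=c\Delta_j/2$. The Gram matrix then has its eigenvalues in $[1-\delta,1+\delta]$.

Let $n_0=k-1$ and $n_i=k$ for $i\ge1$. Take new orthonormal vectors $e_{i,1},\dots,e_{i,n_i}$, orthogonal to everything else, and let $\bar e_i$ be their mean. Define
\[
W_i=\Big\{\frac{\omega_i}{\sqrt{n_i}}+\sqrt{d_i}\,(e_{i,a}-\bar e_i):1\le a\le n_i\Big\},\qquad
d_i=1+\frac{1-\|\omega_i\|^2}{n_i-1},
\]
with $d_i=1$ if $n_i=1$. These vectors have unit length when $n_i\ge2$. The new Gram matrix has the old eigenvalues together with $n_i-1$ copies of each $d_i$. Since $1-\delta\le\|\omega_i\|^2\le1$, we have $1\le d_i\le1+\delta$, which proves (a).

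The splitting does not change the vectors $u_t$. Fix $t$ and write $u=u_{t-1}$, so that $P_{W_t}u=P_{\omega_t}u$. Let $U\ne W_t$ be as in (b), and put $\theta_i=|U\cap W_i|/k$. Then $\sum\theta_i\le1$ and $\theta_t\le1-1/k$. The sums below run over those $i$ with $\theta_i>0$. We have
\[
\|P_Uu\|^2\le\ip u\xi^2+\max_v\big(2\ip uv-\|v\|^2\big),
\]
where $v$ ranges over $P_\xi^\perp\spn(U\setminus\{\xi\})$. Let $z_i$ be the coefficient vector of $v$ on $U\cap W_i$, and let $\alpha_i$ be the sum of its entries divided by $\sqrt k$. Then $\|z_i\|^2\ge\alpha_i^2/\theta_i$, and
\[
\ip uv=\sum_i\alpha_i\ip u{\omega_i^\perp},\qquad
\|v\|^2=\Big\|\sum_i\alpha_i\omega_i^\perp\Big\|^2+\sum_id_i\big(\|z_i\|^2-\alpha_i^2\big).
\]
Using $d_i\ge1$, then $\|\omega_i^\perp\|^2\le1/2$, and then the Cauchy--Schwarz inequality, we get
\begin{align*}
\|v\|^2-\sum_i\frac{\alpha_i^2\|\omega_i^\perp\|^2}{\theta_i}
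&\ge\sum_{i\ne i'}\alpha_i\alpha_{i'}\ip{\omega_i^\perp}{\omega_{i'}^\perp}
+\sum_i\alpha_i^2\Big(\frac1{\theta_i}-1\Big)\big(1-\|\omega_i^\perp\|^2\big)\\
&\ge\frac12\Big[\sum_i\frac{\alpha_i^2}{\theta_i}-\Big(\sum_i|\alpha_i|\Big)^2\Big]\ge0 .
\end{align*}
We may therefore maximize over each $\alpha_i$ separately. With (\ref{gap}), this gives
\[
\|P_Uu\|^2\le\ip u\xi^2+\sum_i\theta_i\gamma_{t,i}\le\ip u\xi^2+\gamma_{t,t}-\gamma/k .
\]
Since $A\tau^2<\gamma/k$, comparison with (\ref{fit}) proves (b).
\end{proof}

\begin{theorem}\label{lower}
Let $j\ge1$ and $s>k\ge2$. There are a matrix with $\delta_N\le\Delta_j-c_j/\sqrt k$ for all $N$ and an $s$-sparse signal for which QOMP of order $k$ takes exactly
\[
(j+1)(s-k)+1
\]
iterations. No ties occur. If $k\ge3$, the columns have unit length.
\end{theorem}
\begin{proof}
We link copies of the family in Lemma \ref{block}, so that selecting one correct column also selects the group $W_0$ of the next copy.

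Let $L=s-k$. Take $L+1$ copies, marked by superscripts $(1),\dots,(L+1)$, which span mutually orthogonal spaces $H_1,\dots,H_{L+1}$. Let $\xi^{(0)}$ be a unit vector orthogonal to all of them, and let $H_0$ be its span. Let $\sigma^{(a)}$ be the sum of the vectors in $W_0^{(a)}$, scaled to unit length. The columns of $\Phi$ are the vectors of all the groups $W_i^{(a)}$, the vector $\xi^{(L+1)}$, and
\[
\psi_a=\sqrt{1-\epsilon^2}\,\xi^{(a)}+\epsilon\,\sigma^{(a+1)},\qquad0\le a\le L.
\]
For small $\epsilon>0$, Lemma \ref{block}(a) gives the stated bound on $\delta_N$. In particular, the columns are independent. For $\lambda>0$ put
\[
b=\sigma^{(1)}+\sum_{a=0}^L\lambda^a\psi_a .
\]
This uses $(k-1)+(L+1)=s$ columns.

We claim that if $\epsilon$ is small, and then $\lambda$ is small, QOMP first selects $\{\psi_0\}\cup W_0^{(1)}$ and afterwards, for $a=1,\dots,L$, selects in turn
\begin{equation}\label{order}
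W_1^{(a)},\ \dots,\ W_j^{(a)},\quad\{\psi_a\}\cup W_0^{(a+1)}.
\end{equation}
The correct column $\psi_L$ then appears only in iteration $1+(j+1)L$, as required. There are finitely many comparisons. So it suffices to check that each selection is the unique maximizer for the limit of the rescaled residual as $\lambda\to0$.

In the first iteration the limit is $\sigma^{(1)}+\psi_0$. It has nonzero coefficients on exactly the $k$ claimed columns, so no other $k$ columns fit it exactly.

Now consider the $t$-th selection in (\ref{order}), where $1\le t\le j+1$. The columns selected so far span
\[
H_0\oplus\dots\oplus H_{a-1}\oplus\spn\big(W_0^{(a)}\cup\dots\cup W_{t-1}^{(a)}\big).
\]
Hence the residual divided by $\lambda^a$ tends to
\[
\bar r=\sqrt{1-\epsilon^2}\,u_{t-1}^{(a)}+\epsilon\,\sigma^{(a+1)}.
\]
Suppose $t\le j$. At $\epsilon=0$, the unselected columns are $\xi^{(a)}$, the groups $W_t^{(a)},\dots,W_j^{(a)}$, and vectors orthogonal to $H_a$. By Lemma \ref{block}(b), $W_t^{(a)}$ is the unique maximizer. By continuity this remains true for small $\epsilon$.

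Suppose $t=j+1$. The unselected columns span $\mathbb R\xi^{(a)}\oplus H_{a+1}\oplus\dots\oplus H_{L+1}$. Let $q=\ip{u_j}\xi=\|u_j\|^2$. Then $q>0$ by independence, and $q<1$ because the maxima in Lemma \ref{block}(b) are positive. The projection of $\bar r$ onto the span of all unselected columns is
\[
\sqrt{1-\epsilon^2}\,q\,\xi^{(a)}+\epsilon\,\sigma^{(a+1)}=q\,\psi_a+(1-q)\epsilon\,\sigma^{(a+1)}.
\]
It has nonzero coefficients on exactly the $k$ columns $\{\psi_a\}\cup W_0^{(a+1)}$. These are therefore the unique maximizer.
\end{proof}

\begin{remark}
The matrix above is square. To make it wide, take its direct sum with any wide matrix whose constant of order $(jk+1)s$ obeys the same bound. The bound is then preserved at that order. The new columns are orthogonal to the old ones and to every residual, so the run is unchanged.
\end{remark}

Let $\delta^*(k,j)$ be the supremum of those $\delta$ such that, for every $s$, the condition $\delta_{(jk+1)s}\le\delta$ guarantees recovery of all $s$-sparse signals within $js$ iterations. Since $(j+1)(s-k)+1>js$ for $s\ge(j+1)k$, the two theorems give the following.

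\begin{corollary}\label{stairs}
For all $j\ge1$ and $k\ge2$,
\[
\Delta_j-\frac{C_j}{\sqrt k}\le\delta^*(k,j)\le\Delta_j-\frac{c_j}{\sqrt k}.
\]
Moreover, let $j\ge2$, $\Delta_{j-1}\le\delta<\Delta_j$ and $s>k\ge C_j^2/(\Delta_j-\delta)^2$. Then the largest number of iterations, over all $s$-sparse signals and all matrices with $\delta_{(jk+1)s}\le\delta$, lies between $j(s-k)+1$ and $js$.
\end{corollary}

\subsection{Selection of a Correct Index in Every Iteration}
The argument in \cite{LS} proceeds by excluding misses altogether. We now find exactly what this stronger conclusion requires. Note that $\delta<D(k,s)$, with $D$ as in (\ref{D}), is equivalent to
\begin{equation}\label{kap}
(\sqrt\kappa-1)^2<\frac k{s-k}.
\end{equation}
The proof combines the Shisha--Mond inequality \cite{SM}, which we rederive, with Maurey's random sampling argument.

\begin{theorem}\label{nomiss}
Let $k\ge2$ and $s\ge2k-1$. If $\delta_{ks+1}<D(k,s)$, then QOMP of order $k$ has no miss on any $s$-sparse signal. Conversely, if $D(k,s)<\delta<1$, there are a matrix with $\delta_N\le\delta$ for all $N$, not necessarily with unit columns, and an $s$-sparse signal for which the first iteration is a miss.
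\end{theorem}
\begin{proof}
Firstly, let $\delta=\delta_{ks+1}<D(k,s)$, and suppose there is a miss. At the first one, let $S$ be the set already selected, $W$ the new set, and $R=\Omega\setminus S$. Then $|S\cup\Omega\cup W|\le s+(k-1)(s-1)+k=ks+1$. Scale $\Phi$ so that the Gram matrix of these columns has eigenvalues in $[1/\kappa,1]$, and scale $x$ so that $\|x_R\|=1$. Write the residual as $r=\Phi(x_R-z)$, with $z$ supported on $S$. Put
\[
\rho=\|r\|^2,\qquad\beta=\|z\|,\qquad\lambda=\frac{s-k}k,\qquad\lambda'=\max\Big(0,\frac{|R|-k}k\Big).
\]

For a unit vector $y$ supported on $W$, let $M$ be the Gram matrix of $r/\sqrt{1+\beta^2}$ and $\Phi y$, and let $p=M_{11}=\rho/(1+\beta^2)$. The eigenvalues of $M$ lie in $[1/\kappa,1]$, so $M^{-1}\preceq(1+\kappa)I-\kappa M$. By (\ref{kap}),
\[
(M^{-1})_{11}-\frac1p\le1+\kappa-\kappa p-\frac1p\le(\sqrt\kappa-1)^2<\frac1\lambda .
\]
The squared cosine of the angle between $r$ and $\Phi y$ is $1-1/(p(M^{-1})_{11})$, which is thus less than $p/(p+\lambda)$. Maximizing over $y$ gives
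\begin{equation}\label{wrong}
\|P_Wr\|^2<\frac{\rho^2}{\rho+\lambda(1+\beta^2)}.
\end{equation}

Let $J$ be a uniformly random subset of $R$ of size $\min(k,|R|)$, and let $X=(|R|/|J|)x_J$. Then $\mathbf EX=x_R$ and $\mathbf E\|X-x_R\|^2=\lambda'$. Hence $\mathbf E\ip r{\Phi X}=\rho$ and
\[
\mathbf E\|\Phi X\|^2\le\|\Phi x_R\|^2+\lambda'\le\rho+\beta^2+\lambda'.
\]
Since $\ip r{\Phi X}\le\|P_Jr\|\,\|\Phi X\|$, some $J$ satisfies $\|P_Jr\|^2\ge\rho^2/(\rho+\beta^2+\lambda')$. Together with (\ref{wrong}), this contradicts the choice of $W$, provided that
\begin{equation}\label{need}
(1-\lambda)\beta^2\le\lambda-\lambda'.
\end{equation}

Inequality (\ref{need}) is clear if $\beta=0$, and also if $s\ge2k$, since then $\lambda\ge1$. In the remaining case $s=2k-1$ and the iteration is not the first. Then $|R|\le s-1$, so $1-\lambda=1/k\le\lambda-\lambda'$, and it is enough to show $\beta\le1$. Let $M'$ be the Gram matrix of $\Phi z/\beta$ and $\Phi x_R$, and let $a=M'_{11}$. Since $r\perp\Phi z$, we have $M'_{12}=\beta a$. The first diagonal entry of $(I-M')(M'-I/\kappa)\succeq0$ gives
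\[
\beta^2\le\frac{(1-a)(a-1/\kappa)}{a^2}\le\frac{(\kappa-1)^2}{4\kappa}.
\]
This is at most $1$, because (\ref{kap}) gives $\sqrt\kappa<1+\sqrt2$. The first assertion follows.

Secondly, let $\delta>D(k,s)$. Take $s+k$ indices, split into $\Omega$ and $W$ of sizes $s$ and $k$. Let $v$ be constant on each part, with $\|v_\Omega\|^2=\kappa-\sqrt\kappa$ and $\|v_W\|^2=\sqrt\kappa-1$. Choose $\Phi$ with
\[
\Phi^\top\Phi=(1+\delta)(I+vv^\top)^{-1}.
\]
Its eigenvalues are $1\pm\delta$. Let $x$ be a unit vector which is constant on $\Omega$ and zero on $W$. For a $k$-set $U$ with complement $C$, the Schur complement formula gives
\[
\frac{\|P_U^\perp b\|^2}{1+\delta}=\|x_C\|^2-\frac{\ip{v_C}{x_C}^2}{1+\|v_C\|^2}.
\]
Writing $|U\cap\Omega|=\theta k$ and taking reciprocals, we get
\[
\frac{1+\delta}{\|P_U^\perp b\|^2}=\frac s{s-\theta k}+\frac{\kappa-\sqrt\kappa}{1+\theta(\sqrt\kappa-1)}.
\]
The right side is convex in $\theta\in[0,1]$. Its value at $0$ exceeds its value at $1$ by $(\sqrt\kappa-1)^2-k/(s-k)>0$. So its only maximum is at $\theta=0$, and the first iteration selects $W$.
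\end{proof}

\section{Computational Complexity and Comparison with GOMP}
An iteration of QOMP by exhaustive search examines about $\binom nk$ subsets, while an iteration of GOMP selects its columns from $n$ inner products. In the worst case, the extra work can lead to more iterations.

To see this, note that the proof of Lemma \ref{catchup} uses the selection rule only through (\ref{gain}), which GOMP also satisfies. If GOMP misses, then $\ip{\phi_i}r^2\le(1+\delta)\|r\|^2/k$ for all $i\in R$. Since $\|r\|^2=\ip r{\Phi x_R}$ and $\|r\|^2\ge(1-\delta)\|x_R\|^2$, this gives
\[
\|x_R\|_1\ge\sqrt{k/\kappa}\,\|x_R\|.
\]
Use this in place of Lemma \ref{run} in the proof of Theorem \ref{upper}. We obtain a variant of the results in \cite{Xu,WKLS}: for every $\delta<1$ and all $k$ large enough in terms of $\delta$, GOMP recovers every $s$-sparse signal within $s$ iterations if $\delta_{(k+1)s}\le\delta$.

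In particular, fix $j$ and let $k$ be large. On the matrices of Theorem \ref{lower}, GOMP never needs more than $s$ iterations, while QOMP can need $(j+1)(s-k)+1$. From (\ref{rec}) we have $1/p_j=1/p_{j-1}+4/(1-p_{j-1})$, so
\[
\frac{1+\Delta_j}{1-\Delta_j}=\frac{(1+\Delta_j)^2}{p_j}\sim16j\qquad(j\to\infty).
\]
By Corollary \ref{stairs}, if $k$ is large in terms of $\delta$ and $s/k\to\infty$, the worst case number of QOMP iterations per nonzero entry is asymptotic to $\kappa/16$ as $\delta\to1$.

The condition for avoiding misses is also stricter than the GOMP condition of \cite{Wen} when $s\ge3k$. With $\alpha=k/s\le1/3$, the two conditions read $\sqrt\kappa<1+\sqrt{\alpha/(1-\alpha)}$ for QOMP and $\sqrt\kappa<\sqrt{1+\alpha}+\sqrt\alpha$ for GOMP. The first bound is at most $1+\sqrt\alpha+0.39\alpha$, and the second is at least $1+\sqrt\alpha+0.46\alpha$.

\section{Discussions and Future Research}
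The barrier arises because QOMP orthogonalizes the residual against the selected columns but does not orthogonalize the candidates. As a result, the quantity controlled in (\ref{uv}) is $\ip{P_S^\perp\xi}{P_W^\perp\xi}$, which can vanish once $\delta\ge2\sqrt2/3$. If one maximizes $\|P_{S\cup U}b\|$ instead, the same exchange argument controls $\|P_{S\cup W}^\perp\xi\|^2$, which is always at least $1-\delta^2$. Lemma \ref{run} then holds with $1$ in place of $\Delta_1$, and the barrier disappears as $k\to\infty$.

Several questions remain. Corollary \ref{stairs} does not give the exact threshold for a fixed $k$; for the original algorithm we know only that $1/60\le\delta^*(2,1)<2\sqrt2/3$. We have not determined the analogue of Theorem \ref{nomiss} for unit columns, nor treated noisy measurements. The range $k<s<2k-1$ of that theorem is also open. Formula (\ref{D}) cannot hold on all of this range, since $D(k,s)\to1$ as $k/s\to1$, whereas Theorem \ref{lower} produces a miss below $2\sqrt2/3$ for every $s>k$.

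\section{Appendix A: Proof of Lemma \ref{core}}
Let $\xi,e_0,\dots,e_j$ be orthonormal. Put $u_0=\frac13\xi-\frac{\sqrt2}3e_0$ and $\pi_0=\xi-u_0$. For $1\le t\le j$, write $p=p_{t-1}$ and define
\[
\pi_t=\frac{\xi+u_{t-1}+\sqrt{1-p}\;e_t}2,\qquad
u_t=\frac{(1-p)u_{t-1}-2p\sqrt{1-p}\;e_t}{1+3p}.
\]
By induction, $\|u_t\|^2=\ip{u_t}\xi=p_t$ and $u_t\perp\pi_0,\dots,\pi_t$. Also $\|\pi_t\|^2=\ip{\pi_t}\xi$, and this number is $2/3$ for $t=0$ and $(1+p_{t-1})/2$ for $t\ge1$. Comparing coefficients gives
\begin{equation}\label{span}
\xi-u_t=a_t(\xi-u_{t-1})+b_t\pi_t,\qquad a_t=\frac{1+p}{1+3p},\quad b_t=\frac{4p}{1+3p},
\end{equation}
where $a_t,b_t\in(0,1)$. Hence $u_t=P^\perp_{\{\pi_0,\dots,\pi_t\}}\xi$.

Define $F_0=P_{\pi_0}$ and $F_t=a_tF_{t-1}+b_tP_{\pi_t}$. Then $F_j=\sum_i\lambda_iP_{\pi_i}$ with $0<\lambda_i<1$. We set
\[
\omega_i=\sqrt{\lambda_i}\,\pi_i/\|\pi_i\|,\qquad\text{so that}\qquad F_j=\sum_i\omega_i\omega_i^\top .
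\]

(a) We have $\|\omega_i\|^2=\lambda_i<1$ and $\|\omega_i^\perp\|^2=\lambda_i(1-\|\pi_i\|^2)<1/2$.

(b) Since $P_{\pi_t}\xi=\pi_t$, equation (\ref{span}) gives $F_t\xi=\xi-u_t$. Also $F_tu_t=0$. So $u_t$ and $\xi-u_t$ are eigenvectors of $F_t$ with eigenvalues $0$ and $1$. We claim that the other $t$ eigenvalues of $F_t$ on $E_t=\spn(\xi,e_0,\dots,e_t)$ lie in $[2p_t,1]$.

For $t=0$ there is nothing to prove. For $t\ge1$, the space $V=\spn(\xi,u_{t-1},e_t)$ is invariant under $F_{t-1}$, which has trace $1$ on it, and $V$ contains $\pi_t$ and $u_t$. So $V$ is invariant under $F_t$, with trace $a_t+b_t$. The third eigenvalue on $V$ is therefore
\[
a_t+b_t-1=\frac{2p}{1+3p}\in[2p_t,1].
\]
The orthogonal complement of $V$ in $E_t$ equals that of $\spn(\xi,u_{t-1})$ in $E_{t-1}$. There $F_t=a_tF_{t-1}$. Since $a_t<1$ and $a_tp_{t-1}\ge p_t$, the claim follows by induction.

The Gram matrix $\Gamma$ has the same eigenvalues as $\xi\xi^\top+F_j$. On $\spn(\xi,u_j)$, this operator is the sum of the projections onto $\xi$ and $\xi-u_j$. The cosine of the angle between these two vectors is $\sqrt{1-p_j}$, so the eigenvalues there are $1\pm\Delta_j$. The other eigenvalues lie in $[2p_j,1]$, and $2p_j\ge1-\Delta_j$. This proves (b), and shows that the vectors form a basis.

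(c) We have $\ip\xi{P^\perp_{\omega_t}u_{t-1}}=\ip{\xi-\pi_t}{u_{t-1}}=p_{t-1}-p_{t-1}=0$.

(d) Let $1\le t\le i\le j$, $p=p_{t-1}$ and $q=p_{i-1}$. The projections defining the $u_t$ are nested, so $\ip{u_{t-1}}{u_{i-1}}=q$ and $\ip{u_{t-1}}{\pi_i}=(p+q)/2$. The vector $\omega_i^\perp$ is a multiple of $\pi_i-\frac{1+q}2\xi$. The latter has squared norm $(1-q^2)/4$, and its inner product with $u_{t-1}$ is $q(1-p)/2$. Thus
\[
\gamma_{t,i}=(1-p)^2\,\frac{q^2}{1-q^2}.
\]
This is positive and strictly decreasing in $i$, because $q=p_{i-1}$ is. \hfill$\Box$

\end{document}
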